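\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Fbar}{\overline F}
\newcommand{\Gbar}{\overline G}
\newcommand{\dd}{\,{\rm d}}
\newenvironment{pf}{\par\noindent{\sl Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{On Multivariate Rapid Variation and the Tails of Linear Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the tails of linear combinations of a light-tailed random vector must be known in order to determine its joint tail. The reference law $Q$ has a Weibull-type density with a smooth, strongly convex limiting shape. Centered skew-elliptical laws with generators in the quadratic max-domain of attraction are of this kind. If a law $P$ satisfies $P(H)=Q(H)+O(Q(H)^k)$ uniformly over half-spaces $H$ for every $k$, we prove that $P$ and $Q$ have equivalent joint tails. Under a Savage-type condition on $Q$, no single $k$ suffices, even for $P$ to be rapidly varying. Under the same condition we bound the ratio of the joint tails at lower accuracies, and the bounds are of sharp order when $Q$ is normal. If $P$ has a quasi-concave density, uniform tail equivalence of the half-space probabilities already implies equivalence of the densities.
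\end{abstract}

\section{Introduction and preliminaries}
\label{S1}

Multivariate rapid variation, as formulated by Li \cite{Li21}, describes a light joint tail near a distant point of the diagonal. It has been studied through densities and copulas \cite{LH15,JL19,Li21}, with skew-elliptical distributions as the leading example. In that family, one density generator governs both the joint tail and the tail of every linear combination of the coordinates.

We ask whether these univariate tails are themselves responsible for rapid variation. Let $Q$ be a skew-elliptical law with a Weibull-type generator, or more generally a law as in Definition \ref{D2}. Suppose that another law $P$ gives nearly the same probability as $Q$ to every distant half-space $H$. Must $P$ have the same joint tail? The answer is decided by the condition
\begin{equation}
\label{Hk}
|P(H)-Q(H)|\le C_k\,Q(H)^k\quad\mbox{for all half-spaces }H .
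\end{equation}
If \eqref{Hk} holds for every $k$, the joint survival functions are asymptotically equivalent, with no regularity assumption on $P$ (Theorem \ref{T1}). Now let $Q$ satisfy the Savage condition defined below, so that it is rapidly varying. For each fixed $k$, some law satisfies \eqref{Hk} and is not rapidly varying under any normalization (Theorem \ref{T4}).

Lower accuracy still gives information. Let the joint tail probability have logarithm of order $-N$, and let half-space probabilities of this logarithmic order be known with relative error $e^{-\omega}$. Under the Savage condition and mild growth conditions on $\omega$, the ratio of the joint tails on the diagonal lies between $e^{-CR}$ and $CR^{d-1}$, where $R=(N/\omega)^{1/2}$ (Theorem \ref{T2}). Both orders are attained when $Q$ is normal and $R\to\infty$ (Theorem \ref{T5}).

For regular variation, the corresponding extension of the Cram\'er--Wold device is well understood. It holds for non-integer tail indices and can fail for integer ones \cite{BDM02,HL06}. Boman and Lindskog \cite{BL09} explained these facts through uniqueness theorems for the exterior Radon transform, among them Helgason's support theorem \cite{Hel65}. We adopt their viewpoint, but uniqueness is not enough here. A distant half-space averages a light-tailed density over a region much wider than the one that carries the mass of an orthant. Limit laws on the wider scale are the subject of Balkema and Embrechts \cite{BE07}. To reach the narrower scale we need a stability estimate, which we derive from the inversion formula of Cormack and Deans \cite{Cor63,Dea79}. Our counterexamples use the principle, familiar in tomography \cite{Qui93}, that an oscillation is seen only by hyperplanes nearly parallel to its wave fronts. Stability of local Radon inversion under a priori bounds is studied in \cite{AB14}. We know of no earlier work on the accuracy needed to determine a rapidly varying joint tail.

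Section \ref{S2} contains the positive results, including two variants under shape assumptions. Section \ref{S3} gives the counterexamples, Section \ref{S4} treats skew-elliptical distributions, and Section \ref{S5} collects some remarks. We first fix notation.

Throughout, $d\ge2$, vectors are rows, $\one=(1,\dots,1)$, and $S$ is the unit sphere of $\R^d$. A half-space is a set $\{x:u\cdot x>p\}$ with $u\in S$ and $p\in\R$. The joint survival functions of the probability measures $P$ and $Q$ are $\Fbar$ and $\Gbar$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We use standard facts on regularly varying functions from \cite{BGT87}.

\begin{Def}
\label{D1}
The law $P$ is {\em rapidly varying} if
\[
\Fbar(t\one+m_*(t)x)/V(t)\to b(x)\in(0,\infty),\quad x\in\R^d,\quad\mbox{as }t\to\infty,
\]
where $m_*$ is self-neglecting and $V(t+m_*(t)s)\sim e^{-\kappa s}V(t)$, $s\in\R$, for some $\kappa>0$.
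\end{Def}

This is the notion of \cite{Li21}, with $V$ in place of $V^{\kappa_U}$. The limit is monotone and satisfies $b(x+s\one)=e^{-\kappa s}b(x)$. Hence it is continuous, and the convergence is locally uniform.

\begin{Def}
\label{D2}
The law $Q$ is of {\em rotund Weibull type} if it has a density $q$ with $q(x)=W(x)e^{-\phi(\rho(x))}$ for large $|x|$, where the following conditions hold.
\begin{enumerate}
\item[(A1)] The derivative $\phi'$ is positive, continuous and regularly varying with index $\beta-1$, where $\beta>0$. We put
\[
m(t)=1/\phi'(t),\qquad N(t)=t/m(t)\sim\beta\phi(t),\qquad \sigma(t)=\sqrt{t\,m(t)} .
\]
\item[(A2)] The function $\rho\ge0$ is positively homogeneous of degree one, $\rho(\one)=1$, $\rho^2$ is continuously differentiable, and for some $c_0,C_0>0$,
\[
c_0|y|^2\le\rho^2(x+y)-\rho^2(x)-\nabla\rho^2(x)\cdot y\le C_0|y|^2,\quad x,y\in\R^d .
\]
\item[(A3)] The function $W$ is positive and continuous, and $W(x+y)\sim W(x)$ whenever $|x|\to\infty$ and $|y|=o(\sigma(\rho(x)))$.
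\end{enumerate}
Let $a=\nabla\rho(\one)$, so that $a\cdot\one=1$. The {\em Savage condition} is that $a_i>0$ for all $i$.
\end{Def}

This class is a variant of the rotund-exponential densities with flat factors of \cite{BE07}. For a normal law with covariance $\Sigma$, the last condition is Savage's $\one\Sigma^{-1}>0$ \cite{Sav62}. We write $m,N,\sigma$ for the values at $t$, and note that $\sigma/m=t/\sigma=\sqrt N\to\infty$. The accuracy with which $P$ matches $Q$ is measured by
\[
\varepsilon(v)=\sup\big\{|P(H)/Q(H)-1|:\ H\mbox{ a half-space},\ Q(H)\le e^{-v}\big\}.
\]

\section{Rapid variation from half-space probabilities}
\label{S2}

In this section and the next, $Q$ is of rotund Weibull type. Put $\gamma=\min\{\beta/4,1/2\}$. Potter's bounds give, for large $t$,
\begin{equation}
\label{potter}
\phi(p)-\phi(t)\ge cN\{(p/t)^{2\gamma}-1\},\quad p\ge t .
\end{equation}
We begin with estimates for $q$ near a distant point and outside a ball through that point.

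\begin{Lem}
\label{L1}
The following hold as $|z|\to\infty$, with $t=\rho(z)$.
\begin{enumerate}
\item We have $\log q(z)\sim-\phi(t)$. If $t/2\le\rho(z+y)\le2t$, then $|\log W(z+y)-\log W(z)|\le C(1+|y|/\sigma)$.
\item If $|y|=o(\sigma)$ and $\nabla\rho(z)\cdot y=O(m)$, then $q(z+y)\sim q(z)e^{-\nabla\rho(z)\cdot y/m}$.
\item Put $z_0=z-\nabla\rho^2(z)/c_0$ and $r=|z-z_0|\asymp t$. Fix $A\ge0$ and put $r_A=re^{-Am/r}$. If $|x-z_0|^2=r_A^2(1+w)$ with $w\ge0$, then $\rho(x)\ge t/2$ and
\[
q(x)/q(z)\le Ce^{-cN\{(1+w)^\gamma-1\}}\le Ce^{-c(1+Nw)^\gamma}.
\]
\item With the notation of (3), for all $u\in S$ and $\tau\ge0$,
\[
Q\{u\cdot(x-z_0)>r_A\cosh\tau\}\le Cq(z)\,t^dN^{-(d+1)/2}e^{-cN\tau^2}.
\]
\end{enumerate}
\end{Lem}

\begin{pf}
(1) By (A3) there is $\delta>0$ such that, far from the origin, $\log W$ changes by at most one over a step of length at most $\delta\sigma$. The points $z$ and $z+y$ can be joined within $\{t/2\le\rho\le2t\}$ by a path of length at most $C|y|$. This gives the second assertion. Summation over dyadic shells gives $\log W(z)=O(\phi(t)^{1/2})$, and hence the first.

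(2) By (A2), $\rho(z+y)=t+\nabla\rho(z)\cdot y+o(m)$. Now apply (A1) and (A3).

(3) Let $y=x-z$. By (A2) and the choice of $z_0$,
\[
\rho^2(x)-t^2\ge\tfrac12c_0\big(|x-z_0|^2-r^2+|y|^2\big)\ge c(t^2w+|y|^2)-C\sigma^2 .
\]
Thus $\rho(x)\ge t-Cm$, and \eqref{potter} yields
\[
\Delta:=\phi(\rho(x))-\phi(t)\ge cN\{(1+w+|y|^2/t^2)^\gamma-1\}-C .
\]
If $\rho(x)\le2t$, it follows that $|y|^2/\sigma^2\le C(1+\Delta_+)$. If $\rho(x)>2t$, then $\phi(\rho(x))\le C\Delta$. In both cases the estimates proved in (1) give $|\log W(x)-\log W(z)|\le C(1+\Delta_+^{1/2})$. Therefore $q(x)\le Cq(z)e^{-\Delta/2}$, which is the first bound. The second holds because $N\{(1+w)^\gamma-1\}\ge(1+Nw)^\gamma-1$ by concavity.

(4) On the half-space, $(1+w)^\gamma-1\ge\cosh^{2\gamma}\tau-1\ge c\tau^2$. The geometric mean of the two bounds in (3) is therefore at most $Ce^{-cN\tau^2}e^{-c(1+Nw)^\gamma}$. Write $(x-z_0)/r_A=(1+\xi_1/N)u+\xi'/\sqrt N$, with $\xi_1>0$ and $\xi'\perp u$. Then $Nw\ge2\xi_1+|\xi'|^2$, and integration over $(\xi_1,\xi')$ gives the result.
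\end{pf}

Part (1) implies that
\begin{equation}
\label{rough}
-\log Q\{\rho\ge t\}\sim\phi(t),\qquad -\log Q\{u\cdot x>t\}\asymp\phi(t)\quad\mbox{uniformly in }u\in S .
\end{equation}
The next statement is of a standard kind; see \cite{Has07} for elliptical laws.

\begin{Pro}
\label{P1}
Under the Savage condition, $Q$ is rapidly varying. With $V(t)=m^dq(t\one)$,
\[
\Gbar(t\one+mx)/V(t)\to b_0(x):=e^{-a\cdot x}\prod_{i=1}^da_i^{-1},\quad x\in\R^d .
\]
\end{Pro}

\begin{pf}
Take $z=t\one$ in Lemma \ref{L1}. For $y\ge x$, we have $|z+my-z_0|\ge r+m\,a\cdot y/|a|\ge r_A+cm|y|$ if $A=A(x)$ is large. Hence
\begin{equation}
\label{dom}
q(t\one+my)\le Cq(t\one)e^{-c|y|^\gamma},\quad y\ge x .
\end{equation}
Lemma \ref{L1}(2) and dominated convergence give the limit. Lemma \ref{L1}(2) also gives $V(t+ms)\sim e^{-s}V(t)$.
\end{pf}

The following stability estimate is our main tool. A spherical polynomial is the restriction of a real polynomial to $S$, and $\|\cdot\|_1$ is the norm of $L^1(S)$.

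\begin{Lem}
\label{L2}
Let $\chi$ be smooth with compact support in $(0,\infty)$, let $\lambda>0$ and $N\ge1$, and let $\nu$ be a signed measure on $\R^d$ with finite absolute moments of all orders. Suppose that
\[
|\nu\{u\cdot x>\cosh\tau\}|\le\delta e^{-\lambda N\tau^2},\quad u\in S,\ \tau\ge0 .
\]
Then, for every spherical polynomial $Y$ of degree at most $n$,
\[
\Big|\int\chi(N\log|x|)\,Y(x/|x|)\,\nu({\rm d}x)\Big|\le C\delta N^{(d-1)/2}e^{n^2/(2\lambda N)}\|Y\|_1,
\]
where $C$ depends only on $d$, $\lambda$ and $\chi$.
\end{Lem}

\begin{pf}
Put $\alpha=(d-3)/2$. Let $P_l$ be the orthogonal polynomial of degree $l$ for the weight $(1-w^2)^\alpha$ on $[-1,1]$, with $P_l(1)=1$. Expand $Y=\sum_{l\le n}Y_l$ in spherical harmonics, and put $Y^w=\sum_{l\le n}P_l(w)Y_l$.

For $|w|\le1$, $Y^w(u)$ is the mean of $Y$ over $\{v\in S:u\cdot v=w\}$, so that $\|Y^w\|_1\le\|Y\|_1$. For any function $g$ with $|g|\le1$, the integral $\int_SgY^w$ is thus a polynomial in $w$ of degree at most $n$, bounded by $\|Y\|_1$ on $[-1,1]$. The extremal property of Chebyshev polynomials gives
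\begin{equation}
\label{cheb}
\|Y^{\cosh\tau}\|_1\le\cosh(n\tau)\|Y\|_1\le e^{n\tau}\|Y\|_1 .
\end{equation}

Let $h(p)=\chi(N\log p)$, $\mathcal D=p\,{\rm d}/{\rm d}p$ and $c_d=2^{d-3}\Gamma(\alpha+1)^2|S^{d-2}|$. Define
\[
h_*=c_d^{-1}(\mathcal D+1)\cdots(\mathcal D+d-1)h,\qquad
\Psi(u,p)=\int_1^\infty h_*(p/w)\,Y^w(u)(w^2-1)^\alpha w^{-d}\dd w,
\]
with $h_*=0$ on $(-\infty,1]$. The function $\Psi$ vanishes for $p\le1$ and grows at most polynomially in $p$. We claim that
\begin{equation}
\label{dual}
\int_S\Psi(u,u\cdot x)\dd u=h(|x|)\,Y(x/|x|).
\end{equation}
This is a dual form of the Cormack--Deans formula, and we include a verification. We may take $Y=Y_l$. By the Funk--Hecke formula, the left side is $Y_l(x/|x|)$ times a continuous function of $|x|$. For $s>l$, the Mellin transform $\mathcal Mg(s)=\int_0^\infty g(p)p^{-s-1}\dd p$ of that function is $|S^{d-2}|I_1I_2\,\mathcal Mh_*(s)$, where
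\begin{align*}
I_1&=\int_0^1w^sP_l(w)(1-w^2)^\alpha\dd w
=\frac{\sqrt\pi\,\Gamma(\alpha+1)\Gamma(s+1)}{2^{s+1}\Gamma(\frac{s-l}2+1)\Gamma(\frac{s+l+d}2)},\\
I_2&=\int_1^\infty w^{-s-d}P_l(w)(w^2-1)^\alpha\dd w
=\frac{2^{s+d-2}\Gamma(\alpha+1)\Gamma(\frac{s-l}2+1)\Gamma(\frac{s+l+d}2)}{\sqrt\pi\,\Gamma(s+d)} .
\end{align*}
Both integrals reduce to beta integrals by Rodrigues' formula and $l$ integrations by parts. Hence $|S^{d-2}|I_1I_2=c_d/\{(s+1)\cdots(s+d-1)\}$. Since $\mathcal M\mathcal Dh=s\mathcal Mh$, uniqueness of the Mellin transform proves \eqref{dual}.

For $w=\cosh\tau$, the hypothesis gives
\[
\Big|\int h_*(u\cdot x/w)\,\nu({\rm d}x)\Big|=\Big|\int_1^\infty h_*'(p)\,\nu\{u\cdot x>pw\}\dd p\Big|\le CN^{d-1}\delta e^{-\lambda N\tau^2}.
\]
Integrate \eqref{dual} against $\nu$; the moment assumption justifies Fubini's theorem. By \eqref{cheb} and $\tanh\tau\le\tau$, the result is at most
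\[
C\delta N^{d-1}\|Y\|_1\int_0^\infty\tau^{d-2}e^{n\tau-\lambda N\tau^2}\dd\tau
\]
in absolute value. Finally, use $n\tau\le n^2/(2\lambda N)+\lambda N\tau^2/2$.
\end{pf}

By \eqref{rough}, we can fix $c_1>0$ with $Q\{\rho\ge t/2\}\le e^{-c_1N}$ for large $t$. Put
\[
\Omega=\Omega(t)=-\log\varepsilon(c_1N(t)),
\]
allowing the value $\infty$. We next show that half-spaces resolve $P$ down to width $\sigma/\sqrt\Omega$ along the level sets of $\rho$.

\begin{Pro}
\label{P2}
Suppose that $\varepsilon(v)\to0$ as $v\to\infty$. Consider a sequence of points $z$ with $t=\rho(z)\to\infty$ and $z/t\to z_*$, and a sequence of widths $s>0$ with
\[
s/\sigma\to0,\qquad \Omega s^2/\sigma^2\to\infty .
\]
Let $T=T_{z,s}$ be the linear map that multiplies $\nabla\rho(z)$ by $m$, and multiplies vectors orthogonal to it by $s$. Then, vaguely on $\R^d$,
\[
\frac{P(z+T\,{\rm d}y)}{q(z)\,ms^{d-1}}\to e^{-\nabla\rho(z_*)\cdot y}\dd y .
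\]
\end{Pro}

\begin{pf}
Take $z_0$ and $r$ from Lemma \ref{L1}, and let $u_0=(z-z_0)/r$. After a convergent sequence of rotations we may regard $u_0$ as fixed. For $y=y_1u_0+y'$ with $y'\perp u_0$, put
\[
\Theta(y)=z_0+re^{my_1/r}\,\frac{ru_0+sy'}{|ru_0+sy'|} .
\]
This map is injective. Since $s^2/r=o(m)$, we have $T^{-1}(\Theta(y)-z)\to y$ locally uniformly, together with first derivatives. We may therefore use the coordinates $x=\Theta(y)$ in place of $x=z+Ty$. The assertion holds with $Q$ in place of $P$ by Lemma \ref{L1}(2). It remains to show that
\begin{equation}
\label{goal}
\int\chi(y_1)\psi(y')\dd(P-Q)=o\big(q(z)ms^{d-1}\big)
\end{equation}
for smooth, non-negative $\chi$ and $\psi$ with compact support.

Choose $A$ so that $\chi$ is supported in $(-A,A)$. Let $\mu_P$ be the image of the measure
\[
\chi\Big(\frac rm\log\frac{|x-z_0|}r\Big)\frac{P({\rm d}x)}{q(z)\,mr^{d-1}}
\]
under $x\mapsto(x-z_0)/|x-z_0|$, and define $\mu_Q$ likewise. By Lemma \ref{L1}(3), $\mu_Q$ has a density bounded by $C$ on all of $S$. The half-spaces of Lemma \ref{L1}(4) lie in $\{\rho\ge t/2\}$, so they satisfy $|P(H)-Q(H)|\le e^{-\Omega}Q(H)$. Also, $P$ has moments of all orders, by \eqref{rough} and $\varepsilon(v)\to0$. Apply Lemma \ref{L2} to $P-Q$ in the variable $(x-z_0)/r_A$, with the function $\chi(\cdot-A)$ and with $r/m\asymp N$ in place of $N$. We obtain
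\begin{equation}
\label{poly}
\Big|\int Y\dd(\mu_P-\mu_Q)\Big|\le C\exp\{-\Omega+C(\deg Y)^2/N\}\,\|Y\|_1 .
\end{equation}
Fix $K\ge1$ and let $n=\lceil Kr/s\rceil$. Then $n^2/N\asymp K^2\sigma^2/s^2=o(\Omega)$. Hence the right side of \eqref{poly} is $o(\|Y\|_1)$, uniformly over $\deg Y\le dn$.

Let $\vartheta$ be the angle between $v,v'\in S$, and consider the Jackson kernel
\[
J(v,v')=j_n\big\{\sin(n\vartheta/2)/\sin(\vartheta/2)\big\}^{2d},\qquad\int_SJ(v,v')\dd v'=1 .
\]
It is a non-negative polynomial in $v\cdot v'$ of degree at most $dn$. It satisfies $J\le Cn^{d-1}(1+n\vartheta)^{-2d}$ everywhere, and $J\ge cn^{d-1}$ for $\vartheta\le1/n$. Take $Y=J(\cdot,v')$ in \eqref{poly}. Since $\mu_P$ is non-negative, the measure $\mu=\mu_P+\mu_Q$ eventually gives mass at most $Cn^{1-d}$ to every cap of radius $1/n$. By covering, a cap of radius $\vartheta\ge1/n$ has mass at most $C\vartheta^{d-1}$. Consequently
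\[
\int\vartheta J(v,v')\,\mu({\rm d}v)\le C/n,\qquad\int_S\vartheta J(v,v')\dd v'\le C/n,
\]
with $C$ independent of $K$.

Regard $\psi$ as a function on $S$. It has Lipschitz constant at most $Cr/s$ and is supported in a cap $E$ of radius $Cs/r$. The function $J\psi=\int_SJ(\cdot,v')\psi(v')\dd v'$ is a spherical polynomial of degree at most $dn$, with $\|J\psi\|_1\le C(s/r)^{d-1}$. Moreover,
\[
\int|\psi-J\psi|\dd\mu\le\frac{Cr}s\iint\vartheta J(v,v')\{1_E(v)+1_E(v')\}\dd v'\,\mu({\rm d}v)\le\frac CK\Big(\frac sr\Big)^{d-1}.
\]
Taking $Y=J\psi$ in \eqref{poly} gives $\limsup(r/s)^{d-1}|\int\psi\dd(\mu_P-\mu_Q)|\le C/K$. Letting $K\to\infty$ proves \eqref{goal}.
\end{pf}

We can now prove the main positive result.

\begin{The}
\label{T1}
Let $Q$ be of rotund Weibull type, and let $P$ be any probability measure satisfying \eqref{Hk} for every $k\ge1$. Then
\begin{equation}
\label{equiv}
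\Fbar(z)/\Gbar(z)\to1\quad\mbox{as }\max_iz_i\to\infty .
\end{equation}
In particular, under the Savage condition $P$ is rapidly varying, with the normalization and the limit of Proposition \ref{P1}.
\end{The}

\begin{pf}
The hypothesis gives $\varepsilon(v)\le C_ke^{-(k-1)v}$ for all $k$. Thus $\Omega/N\to\infty$, and Proposition \ref{P2} applies with $s=m$.

Let $O=\{x:x>z\}$, $t=\inf_O\rho$ and $O_L=O\cap\{\rho\le Lt\}$. Then $t\to\infty$. The orthant contains a cube of side $m$ on which $\rho\sim t$, so $Q(O)\ge e^{-2\phi(t)}$. The set $\{\rho>Lt\}$ is covered by the $2d$ half-spaces $\{\pm x_i>cLt\}$. By \eqref{rough} we can fix $L$ so large that, eventually,
\begin{equation}
\label{far}
(P+Q)\{\rho>Lt\}\le e^{-3\phi(t)} .
\end{equation}

Fix $\eta\in(0,1)$ and let $B=(0,\eta m)^d$. By Proposition \ref{P2} and Lemma \ref{L1}(2),
\[
P(x\pm B)=|B|\,q(x)\,e^{O(\eta)+o(1)}\quad\mbox{uniformly for }t\le\rho(x)\le2Lt .
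\]
Uniformity follows by passing to subsequences along which $x/t$ converges. Since $O+B\subset O$, and eventually $O_L+B\subset O_{2L}$, Fubini's theorem gives
\[
\int_{O_L}P(x+B)\dd x\le|B|P(O),\qquad|B|P(O_L)\le\int_{O_{2L}}P(x-B)\dd x .
\]
Together with \eqref{far}, these bounds show that $P(O)/Q(O)=e^{O(\eta)+o(1)}$. Let $\eta\to0$.
\end{pf}

\begin{Rem}
Suppose also that $P$ has continuous margins. They are tail equivalent to those of $Q$ by \eqref{Hk}. If the copula of $Q$ has an upper tail dependence function in the sense of \cite{Li21}, then \eqref{equiv} shows that the copula of $P$ has the same one, with the same tail order and slowly varying function.
\end{Rem}

To describe lower accuracies, call $\omega:[0,\infty)\to[0,\infty)$ a {\em rate} if it is non-decreasing and unbounded, and satisfies $\omega(v)\le v$ and $\omega(2v)\le C\omega(v)$ for large $v$. Put
\[
R=R(t)=\{N/\omega(N)\}^{1/2}.
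\]

\begin{The}
\label{T2}
Let $Q$ be of rotund Weibull type and satisfy the Savage condition, and let $\omega$ be a rate. If $\varepsilon(v)\le e^{-\omega(v)}$ for large $v$, then for some $C$ and all large $t$,
\[
e^{-CR}\le\Fbar(t\one)/\Gbar(t\one)\le CR^{d-1}.
\]
\end{The}

\begin{pf}
It suffices to prove the bounds with $KR$ in place of $R$, along any sequence $t\to\infty$ and for any $K\to\infty$ with $K^2=o(\omega(N))$. Indeed, a sequence violating the stated bounds would also violate these if $K$ grew slowly enough.

Put $s=KRm=K\sigma/\omega(N)^{1/2}$, and fix $L$ as in \eqref{far}. For $t\le\rho(x)\le2Lt$ we have $\Omega(\rho(x))\ge c\,\omega(N)$. Proposition \ref{P2} therefore gives, for any fixed ball $B$ centered at the origin,
\begin{equation}
\label{box}
P(x+T_{x,s}B)\asymp q(x)ms^{d-1}=q(x)m^d(KR)^{d-1},
\end{equation}
uniformly over these $x$.

Partition the orthant into cubes of side $m$ with lower corners $x=t\one+mj$, $j\in\{0,1,\dots\}^d$. Those with $\rho(x)\le2Lt$ cover the part where $\rho\le Lt$. Each of them lies in $x+T_{x,s}B$ if $B$ is large enough. Summing \eqref{box}, and using \eqref{dom} and \eqref{far}, gives $\Fbar(t\one)\le C(KR)^{d-1}V(t)$.

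For the lower bound take $x=(t+Cs)\one$, with $C$ so large that $x+T_{x,s}B$ lies in the orthant. By (A1) and (A3), $q(x)\ge q(t\one)e^{-C's/m}$. Hence \eqref{box} gives $\Fbar(t\one)\ge ce^{-C'KR}V(t)$. Since $V(t)\asymp\Gbar(t\one)$, the proof is complete.
\end{pf}

Shape assumptions allow the hypothesis of Theorem \ref{T1} to be weakened in two ways. Recall that a function is quasi-concave if its upper level sets are convex.

\begin{The}
\label{T3}
Let $Q$ be of rotund Weibull type.
\begin{enumerate}
\item If $P$ has a quasi-concave density $f$ and $\varepsilon(v)\to0$, then $f(z)/q(z)\to1$ as $|z|\to\infty$. In particular, \eqref{equiv} holds, and $f(t\one+mx)/f(t\one)\to e^{-a\cdot x}$ locally uniformly.
\item Let $q$ be log-concave and $\beta>1$, and let $U\subset S$ have positive surface measure. Suppose that for each $u\in U\cup(-U)$ and each $k$,
\[
P\{u\cdot x>p\}-Q\{u\cdot x>p\}=O\big(Q\{u\cdot x>p\}^k\big),\quad p\to\infty,
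\]
with no uniformity in $u$. Then \eqref{equiv} holds.
\end{enumerate}
\end{The}

\begin{pf}
(1) It suffices to consider sequences $z$ as in Proposition \ref{P2}. Take $s=\sigma\min\{\Omega,N\}^{-1/4}$. The quasi-concave functions $f_z(y)=f(z+Ty)/q(z)$ converge vaguely to $\lambda(y)=e^{-\nabla\rho(z_*)\cdot y}$.

Suppose that $y_z\to y$ and $f_z(y_z)<\ell<\lambda(y)$ along a subsequence. By separation, $f_z<\ell$ on an open half-space with $y_z$ on its boundary. Along a further subsequence these half-spaces contain a fixed ball on which $\lambda>\ell$, contrary to vague convergence. Thus $\liminf f_z\ge\lambda$ locally uniformly.

Suppose next that $f_z(0)>\ell>1$ along a subsequence, and choose a closed ball $B$ on which $\lambda>2\ell$. Eventually $f_z\ge\ell$ on $B$, and hence on the convex hull of $B\cup\{0\}$. That hull contains a ball on which $\lambda<\ell$, which is again a contradiction. Hence $f_z(0)\to1$.

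(2) Since $U$ spans $\R^d$, we have $P\{\rho>t\}\le e^{-c\phi(t)}$ for large $t$. This gives \eqref{far}. As $\beta>1$, it also shows that
\[
\mathcal L(\zeta)=\int e^{\zeta\cdot x}\dd(P-Q)=\sum_{n\ge1}\frac{M_n(\zeta)}{n!},\qquad M_n(\zeta)=\int(\zeta\cdot x)^n\dd(P-Q),
\]
is entire on $\mathbb C^d$. We may assume that $\phi$ increases from $\phi(0)=0$. Put $p_n=\phi^{-1}(n)$. Potter's bounds give $\phi(vp)\ge v\phi(p)/2$ for $v\ge1$ and large $p$. For $u\in U$ and every $k$, the hypothesis and \eqref{rough} imply
\[
|M_n(u)|\le C_{k,u}\int_0^\infty np^{n-1}e^{-\phi(kp)}\dd p\le C_{k,u}(Cp_n/k)^n .
\]
Thus $|M_n|^{1/n}/p_n\to0$ on $U$. By Egorov's theorem and homogeneity, the convergence is uniform on a subset $E$ of the unit ball with positive volume. The multivariate Remez inequality \cite{BG73} bounds a polynomial of degree $n$ on the real unit ball by $C_E^n$ times its supremum on $E$. Passing to the complex unit ball costs a further factor $C^n$. Hence, for every $\eta>0$,
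\[
|M_n(\zeta)|\le C_\eta(\eta p_n|\zeta|)^n,\quad\zeta\in\mathbb C^d,\ n\ge1 .
\]
Since $p_n/m\le C\max\{N,n\}$, summation gives $|\mathcal L(\zeta/m)|\le e^{o(N)}$, locally uniformly in $\zeta$.

Let $t=\rho(z)\to\infty$ and $z/t\to z_*$. Let $-a_z/m$ be a supergradient of $\log q$ at $z$. Then $a_z\to\nabla\rho(z_*)$ by Lemma \ref{L1}(2). Define the finite measure $\widetilde P({\rm d}y)=e^{a_z\cdot y}P(z+m\,{\rm d}y)/\{m^dq(z)\}$, and define $\widetilde Q$ likewise. The density of $\widetilde Q$ is at most one and tends to one. Locally uniformly in $\xi$, the Fourier transform of $\widetilde P-\widetilde Q$ has modulus
\[
\frac{e^{-a_z\cdot z/m}}{m^dq(z)}\,\Big|\mathcal L\Big(\frac{a_z+{\rm i}\xi}m\Big)\Big|\le e^{-N+N/\beta+o(N)}\to0 .
\]
We conclude by a device from local limit theory \cite[Ch.~10]{Bre68}. Let $g>0$ be continuous and integrable, with compactly supported Fourier transform. Then $\int g(y)e^{{\rm i}\xi\cdot y}\widetilde P({\rm d}y)\to\int g(y)e^{{\rm i}\xi\cdot y}\dd y$ for every $\xi$. By L\'evy's continuity theorem, $\widetilde P$ converges vaguely to Lebesgue measure. This is the conclusion of Proposition \ref{P2} with $s=m$. The proof of Theorem \ref{T1} used only that conclusion and \eqref{far}.
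\end{pf}

\section{Failure of rapid variation at finite accuracy}
\label{S3}

The next theorem shows that Theorem \ref{T1} needs all values of $k$, for every reference law satisfying the Savage condition. We perturb $q$ by oscillations whose wave fronts are parallel to the diagonal. A half-space whose boundary follows these fronts has a comparatively large probability, and the perturbation is negligible on that scale.

\begin{The}
\label{T4}
Let $Q$ be of rotund Weibull type and satisfy the Savage condition, and let $k\ge1$. There is a law $P$ with density $f$ such that $q/2\le f\le3q/2$ and
\[
|P(H)-Q(H)|\le Q(H)^k\quad\mbox{for all half-spaces }H,
\]
but $P$ is not rapidly varying for any choice of $m_*$ and $V$.
\end{The}

\begin{pf}
Since $\phi$ need not be twice differentiable, we first select suitable levels. For large $t_0$, let $t$ maximize $\phi(p)-32\phi(2t_0)(p/t_0-1)^2$ over $[t_0/2,2t_0]$. Comparison with $p=t_0$ shows that $|t/t_0-1|<1/4$. The maximum is interior, and therefore
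\[
\phi(p)\le\phi(t)+(p-t)/m+C(p-t)^2/\sigma^2,\quad 2t/3\le p\le3t/2 .
\]
We consider only such $t$. By (A2), $\rho(t\one+y)=t+a\cdot y+O(|y|^2/t)$. Together with Lemma \ref{L1}(1), this gives constants $c_2,B_0>0$ and $\eta\in(0,1/4)$ such that
\[
q(t\one+y)\ge2c_2q(t\one)\exp\{-a\cdot y/m-B_0|y|^2/\sigma^2\},\quad|y|\le\eta t .
\]
By \eqref{rough}, we may decrease $\eta$ so that $Q\{u\cdot x>2\eta t\}\ge e^{-\phi(t)/(4k)}$ for all $u\in S$ and large $t$.

Fix a unit vector $\xi\perp\one$. Fix also a continuous function $0\le\chi\le1$ that equals one on $\{|y|\le1/2\}$ and vanishes on $\{|y|\ge1\}$. For constants $B\ge B_0$ and $\Lambda>0$, put
\begin{align*}
E_t(y)&=c_2q(t\one)\exp\{-a\cdot y/m-B|y|^2/\sigma^2\},\\
h_t(t\one+y)&=E_t(y)\cos(\Lambda\xi\cdot y/m)\,\chi(y/(\eta t)).
\end{align*}
Then $|h_t|\le q/2$. The function $E_t$ is a multiple of the normal density with mean $-ta/(2B)$ and covariance $\sigma^2I/(2B)$. Its integral is $c_2q(t\one)(\pi\sigma^2/B)^{d/2}e^{|a|^2N/(4B)}$, which is at most $e^{-\phi(t)/2}$ when $B$ and $t$ are large. We claim that $B$ and $\Lambda$ can be chosen so that, for large $t$,
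\begin{equation}
\label{packet}
\Big|\int_Hh_t\Big|\le e^{-\phi(t)/4}Q(H)^k\quad\mbox{for all }H=\{u\cdot x>p\}.
\end{equation}

If $p\le2\eta t$, this follows from the choice of $\eta$. Suppose that $p>2\eta t$ and that $H$ meets the support of $h_t$. Then $u\cdot\one>\eta$ and $p\le(\sqrt d+1)t$. By \eqref{rough}, the right side of \eqref{packet} is at least $e^{-C_3N}$, where $C_3$ does not depend on $B$ or $\Lambda$. For large $B$, replacing $\chi$ by one changes the integral by at most $e^{-B\eta^2N/20}$, by a normal tail bound. After this replacement, integrate first over hyperplanes orthogonal to $u$. The component of $\xi$ orthogonal to $u$ has squared length
\[
1-(u\cdot\xi)^2\ge(u\cdot\one)^2/d\ge\eta^2/d .
\]
The normal characteristic function therefore bounds the integral by $\exp\{-\Lambda^2\eta^2N/(4dB)\}$. Choosing first $B$ and then $\Lambda$ large proves \eqref{packet}.

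Select levels $t_j$ as above with $t_{j+1}\ge10t_j$. Let $g$ be a bounded probability density supported in a fixed ball on which $q$ is bounded away from zero, and set
\[
f=q+\sum_jh_{t_j}-g\sum_j\int h_{t_j} .
\]
Half-spaces that meet the support of $g$ have $Q$-measure bounded away from zero. If $t_1$ is large, all the perturbations have disjoint supports, and \eqref{packet} shows that $f$ is a density satisfying the stated bounds.

The ratio $f(t\one+my)/q(t\one)$ tends to $e^{-a\cdot y}$ along $t=2t_j$, and to $e^{-a\cdot y}\{1+c_2\cos(\Lambda\xi\cdot y)\}$ along $t=t_j$. By \eqref{dom}, $\Fbar(t\one+mx)/\{m^dq(t\one)\}$ tends to $b_0(x)$ along the first sequence. Along the second it tends to
\[
b_1(x)=b_0(x)+c_2e^{-a\cdot x}\,{\rm Re}\Big\{e^{{\rm i}\Lambda\xi\cdot x}\prod_{l=1}^d(a_l-{\rm i}\Lambda\xi_l)^{-1}\Big\}.
\]
Both limits satisfy $b_i(s\one)=e^{-s}b_i(0)$. If Definition \ref{D1} held, monotonicity along the diagonal would force $m_*\sim\kappa m$ along both sequences. Then $b(x)/b(0)=b_i(\kappa x)/b_i(0)$ for $i=0,1$. This is impossible, because $b_1/b_0$ is not constant.
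\end{pf}

For normal laws, both bounds of Theorem \ref{T2} are of the correct order.

\begin{The}
\label{T5}
Let $Q$ be a centered, non-singular normal law satisfying the Savage condition, and let $\omega$ be a rate with $\omega(v)=o(v)$. There are $c>0$ and a law $P$, with $\varepsilon(v)\le e^{-\omega(v)}$ for large $v$, such that $\Fbar(t\one)/\Gbar(t\one)$ is at least $cR^{d-1}$ along one sequence $t\to\infty$, and at most $e^{-cR}$ along another.
\end{The}

\begin{pf}
Linear maps preserve half-spaces. After a linear change of variables and a rescaling of $t$, we may assume that $Q$ has the standard normal density $\varphi$, that $N=t^2$, and that the orthants are $te_1+\mathcal C$. Here $\mathcal C$ is an open cone containing $e_1$. The Savage condition says that $y_1\ge c|y|$ on $\mathcal C$. Thus
\begin{equation}
\label{cone}
\varphi(te_1+y)\le\varphi(te_1)e^{-ct|y|}\ \mbox{ on }\mathcal C,\qquad Q(te_1+\mathcal C)\asymp t^{-d}\varphi(te_1).
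\end{equation}

Write $x=(x_1,x')$. Let $B_t$ be the ball of radius $t/4$ about $te_1$, and let $\chi_t=\varphi*1_{B_t}$. Put $\Lambda=K\omega(t^2)^{1/2}=Kt/R$, with $K$ a large constant. Let $w_t$ be a smooth function on $\R^{d-1}$, of period $2\pi$ in each variable and of mean one, with $0\le w_t\le Ct^{d-1}$. Define
\[
h_t(x)=\varphi(x)\chi_t(x)\{w_t(\Lambda x')-1\}.
\]
Let $\varphi_1$ be the univariate standard normal density, and let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. Completing the square gives
\begin{equation}
\label{gauss}
\Big|\int_{u\cdot x=p}\varphi(x)\varphi(x-y)e^{{\rm i}\xi\cdot x}\Big|\le C\varphi_1(p)\,e^{-|pu-y|^2/4-|\xi_\perp|^2/4}.
\end{equation}

If $|pu-te_1|\le t/2$, then $|\xi_\perp|^2\ge3|\xi|^2/4$ for $\xi\perp e_1$. The Fourier coefficients of $w_t$ have modulus at most one. Summing \eqref{gauss} over the non-zero frequencies and integrating over $y\in B_t$, we bound $|\int_{u\cdot x=p}h_t|$ by $Ce^{-3\Lambda^2/16}\varphi_1(p)$. If $|pu-te_1|>t/2$, then $pu$ is at distance at least $c(t+|p|)$ from $B_t$, and \eqref{gauss} with $\xi=0$ gives the bound $e^{-c(t^2+p^2)}\varphi_1(p)$. By the assumptions on $\omega$, in both cases
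\begin{equation}
\label{slice}
\Big|\int_{u\cdot x=p}h_t\Big|\le e^{-\omega(t^2)-\omega(p^2)}\varphi_1(p),
\end{equation}
provided that $K$, and then $t$, are large.

Choose $t_j$ with $t_{j+1}\ge10t_j$, with $t_1$ large and with $\sum_je^{-\omega(t_j^2)}$ small. The balls $B_{t_j}$ are disjoint, so $\sum_j\chi_{t_j}\le1$ and $\varphi+\sum_jh_{t_j}\ge0$. This function is at least $\varphi/2$ on the unit ball, and its integral is close to one by \eqref{slice}. Adjusting it by a constant on that ball gives a density $f$, which satisfies $f(x)\le C(1+|x|)^{d-1}\varphi(x)$. For large $p$, \eqref{slice} bounds the relative error on $H=\{u\cdot x>p\}$ by $e^{-\omega(p^2)}$. Since $-\log Q(H)\le p^2$, we have $\varepsilon(v)\le e^{-\omega(v)}$ for large $v$.

For $t=t_j$ with $j$ odd, choose $w_t\ge cR^{d-1}$ on the ball of radius $K/R$ about the origin. Then $f\ge cR^{d-1}\varphi$ within distance $1/t$ of $te_1$, and \eqref{cone} gives the first assertion. For $j$ even, choose $w_t\le C$ vanishing on the unit ball. For $|y|\le t/8$ we then have
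\[
f(te_1+y)/\varphi(te_1+y)\le e^{-ct^2}+C1_{\{|y|\ge1/\Lambda\}} .
\]
For $|y|>t/8$ use the global bound on $f$. By \eqref{cone}, the ratio of the joint tails is at most $C(e^{-ct/\Lambda}+e^{-ct^2})$. Since $t/\Lambda=R/K\to\infty$ and $R\le t$, the second assertion follows.
\end{pf}

\section{Rapid variation near skew-elliptical distributions}
\label{S4}

A centered skew-elliptical law in the sense of Branco and Dey \cite{BD01} has the density
\begin{equation}
\label{SE}
q(x)=2|\Sigma|^{-1/2}\int_{-\infty}^{\theta\cdot x}g(r^2+x\Sigma^{-1}x^\top)\dd r ,
\end{equation}
where $\Sigma$ is positive-definite and $\theta\in\R^d$. As in \cite{Li21}, the generator $g$ is continuous on $(0,\infty)$ and eventually non-increasing. We call $g$ of {\em Weibull type} if $g(t^2)\sim e^{-\phi_0(t)}$, where $\phi_0$ satisfies (A1). The quadratic max-domain of attraction of \cite{Li21} consists of the generators for which there is a self-neglecting $m_0$ such that
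\begin{equation}
\label{QMDA}
g\big(\{t\one+m_0(t)x\}M\{t\one+m_0(t)x\}^\top\big)\sim g(t^2\one M\one^\top)\,e^{-xM\one^\top}
\end{equation}
for all $x$ and all nonnegative-definite matrices $M$.

\begin{Pro}
\label{P3}
\begin{enumerate}
\item Every generator in the quadratic max-domain of attraction is of Weibull type, with $\beta=2$.
\item If $g$ is of Weibull type, then \eqref{SE} is of rotund Weibull type, and
\[
a=\kappa^{-1}\big(\one\Sigma^{-1}+\min\{\theta\cdot\one,0\}\,\theta\big),\qquad\kappa=\one\Sigma^{-1}\one^\top+\min\{\theta\cdot\one,0\}^2 .
\]
\end{enumerate}
\end{Pro}

\begin{pf}
(1) Put $h(t)=g(t^2)$, and take $M={\rm diag}(s^2,0,\dots,0)$, $s>0$, in \eqref{QMDA}. This gives $h(st+sm_0(t)x)/h(st)\to e^{-s^2x}$ for real $x$. The case $s=1$ and the von Mises representation \cite{BdH72} give $h\sim e^{-\phi_0}$, with $\phi_0'$ positive, continuous and equivalent to $1/m_0$. Comparing a general $s$ with the case $s=1$ at the point $st$, and using monotonicity, we get $m_0(st)/m_0(t)\to1/s$.

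(2) Put $\rho_0^2(x)=x\Sigma^{-1}x^\top+\min\{\theta\cdot x,0\}^2$. Then $\rho=\rho_0/\sqrt\kappa$ satisfies (A2) with the stated $a$, and $\phi(t)=\phi_0(\sqrt\kappa\,t)$ satisfies (A1). It remains to check (A3) for $W=qe^{\phi_0(\rho_0)}$.

Let $p=\rho_0(x)$, $\sigma_0^2=p/\phi_0'(p)$ and $\zeta=\theta\cdot x/\sigma_0$. Replacing $r$ by $\sigma_0r$ in \eqref{SE} turns the argument of $g$ into $p^2+\sigma_0^2v$, where $v=r^2-\zeta_-^2\ge0$ and $\zeta_-=\max\{-\zeta,0\}$. As $p\to\infty$, $g(p^2+\sigma_0^2v)e^{\phi_0(p)}\to e^{-v/2}$ locally uniformly in $v\ge0$. By \eqref{potter} this expression is at most $Ce^{-c(1+v)^\gamma}$, so the error is $o(1)(1+v)^{-2}$, uniformly in $v$. The integrals
\[
I(\zeta)=\int_{-\infty}^\zeta e^{-v/2}\dd r\quad\mbox{and}\quad\int_{-\infty}^\zeta(1+v)^{-2}\dd r
\]
are both of order $1/(1+\zeta_-)$. Therefore $W(x)\sim2|\Sigma|^{-1/2}\sigma_0I(\zeta)$ as $|x|\to\infty$. The usual expansion of Mills' ratio gives $|(\log I)'(\zeta)|\le C/(1+|\zeta|)$. Moving $x$ by $o(\sigma_0)$ changes $\sigma_0$ by a factor $1+o(1)$, and changes $\zeta$ by $o(1+|\zeta|)$. Since $\sigma_0\asymp\sigma(\rho(x))$, this proves (A3).
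\end{pf}

\begin{Rem}
Under \eqref{QMDA} we have $m_0\sim\kappa m$, so the tail density on the scale $m_0$ is proportional to $e^{-\kappa a\cdot x}$. For $\theta\cdot\one\ge0$ this agrees with \cite{JL19,Li21}. For $\theta\cdot\one<0$, the formulas there omit the terms involving $\theta$. These terms can be seen directly in the skew-normal density, whose skewing factor satisfies $\Phi(s)\sim\varphi_1(s)/|s|$ as $s\to-\infty$. Note also that the tail density is integrable over upper orthants only under the Savage condition.
\end{Rem}

Theorems \ref{T1} and \ref{T4} and Proposition \ref{P3} now answer our question for this family.

\begin{The}
\label{T6}
Let $Q$ have the density \eqref{SE}, with a generator in the quadratic max-domain of attraction or, more generally, of Weibull type. Assume that all components of $\one\Sigma^{-1}+\min\{\theta\cdot\one,0\}\theta$ are positive. Every law satisfying \eqref{Hk} for all $k$ is rapidly varying, with the same normalization and limit as $Q$. For each fixed $k$, some law satisfying \eqref{Hk} is not rapidly varying.
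\end{The}

Skew-normal densities are log-concave, so Theorem \ref{T3}(2) also applies to them. For instance, it is enough to match to all orders the two tails of each linear combination with positive weights.

Even when $P$ is known to have a rapidly varying density, a fixed $k$ does not identify the limit.

\begin{Exa}
Let $q$ be the bivariate normal density with standard margins and correlation $\varrho\in(-1,1)$. The coordinates $y=(x_1+x_2)/\sqrt{2+2\varrho}$ and $z=(x_1-x_2)/\sqrt{2-2\varrho}$ are independent and standard normal under $Q$. For $A\ge1$, put
\[
f(x)=q(x)\big\{1+\tfrac12e^{-(A-1/2)z^2}\sin(Ayz)\big\}.
\]
This is a positive probability density, since the perturbation is odd in $z$. The perturbation is a multiple of the imaginary part of $\exp(-y^2/2-Az^2+{\rm i}Ayz)$. For a unit vector $u$, the integral of this complex Gaussian over the line $u_1y+u_2z=p$ is a bounded multiple of $e^{-p^2/(2v)}$, where
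\[
v=\frac{D+2{\rm i}Au_1u_2}{A(A+2)},\qquad D=2Au_1^2+u_2^2 .
\]
Both $D$ and $4A^2u_1^2u_2^2/D$ are at most $2A$, so ${\rm Re}(1/v)\ge A/4$. Hence \eqref{Hk} holds for every $k<A/4$. On the other hand, locally uniformly in $x$,
\[
\frac{f(t\one+x/t)}{q(t\one)}\to e^{-(x_1+x_2)/(1+\varrho)}\Big\{1+\frac12\sin\frac{A(x_1-x_2)}{\sqrt{1-\varrho^2}}\Big\}.
\]
By \eqref{dom} the law is rapidly varying. Its limit, unlike the normal one, is not of product form.
\end{Exa}

\section{Concluding Remarks}
\label{S5}

For a law of rotund Weibull type satisfying the Savage condition, a distant half-space carries its mass in a region of width $\sigma$, while a diagonal orthant carries its mass in a region of width $m=\sigma/\sqrt N$. A relative error $e^{-\Omega}$ in the half-space probabilities improves the resolution from $\sigma$ to $\sigma/\sqrt\Omega$. This reaches the width of the orthant when $\Omega$ is of order $N$, which explains why powers of the tail probability mark the threshold. For quasi-concave densities, convexity of the level sets rules out the oscillations, and no rate is needed.

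Our proofs use $\beta>0$ through \eqref{potter}. They do not cover lognormal-type generators, although these belong to the Gumbel max-domain of attraction. Sharpness of the intermediate bounds in Theorem \ref{T2} has been proved only for normal laws, and we do not know whether those orders are attained for every reference law in the class.

\end{document}
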